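\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\veps}{\varepsilon}
\newcommand{\bl}{{\bm\lambda}}
\newcommand{\bmu}{{\bm\mu}}

\begin{document}

\title{Schur properties of the tails of convolutions of log-concave random vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S_\bl=\sum\lambda_iX_i$, where the random vectors $X_i$ are i.i.d.\ and log-concave or, more generally, exchangeable and jointly log-concave. We prove that if $\bl$ majorizes $\bmu$, then $\Pr(S_\bmu\in K)\ge\Pr(S_\bl\in K)$ for every convex set $K$ that contains a ball of radius $C\,\E\|S_\bl-m\|$ about some point $m$, in some norm. The constant $C$ is universal. Beyond this threshold, the peakedness theorems of Proschan and of Olkin and Tong therefore need no symmetry of the distribution or of the set. The hypothesis on $K$ cannot be replaced by a lower bound on its probability. The proof uses two needle decompositions and the recently established Kannan--Lov\'asz--Simonovits inequality.
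\end{abstract}

\noindent\textbf{Keywords}: peakedness; majorization; log-concave random vectors; tail probabilities; localization.

\medskip
\noindent\textbf{MSC 2020}: Primary 60E15; secondary 52A40, 62H05

\section{Introduction and Main Result}

An average should be more reliable when its weights are more even. To make this precise, let $X_1,\ldots,X_n$ be random vectors in $\R^d$ and put
\[
S_\bl=\sum_{i=1}^n\lambda_iX_i,\qquad \bl\in\R^n .
\]
We say that $\bl$ \emph{majorizes} $\bmu$, and write $\bmu\prec\bl$, if the two vectors have the same sum and, for each $k$, the $k$ largest entries of $\bl$ add up to at least as much as those of $\bmu$. For exchangeable summands, $\bmu\prec\bl$ implies that every convex function of $S_\bmu$ has no larger a mean than the same function of $S_\bl$; see~\cite{moa}. Tests and confidence regions call for a comparison of probabilities instead, namely
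\begin{equation}\label{goal}
\Pr(S_\bmu\in K)\ \ge\ \Pr(S_\bl\in K),
\end{equation}
and this does not follow from the comparison of means.

Under symmetry the question is well understood. Proschan~\cite{proschan} proved~\eqref{goal} for i.i.d.\ symmetric log-concave variables and symmetric intervals. Olkin and Tong~\cite{ot} proved it for symmetric log-concave vectors and symmetric convex sets; see~\cite{cpp} for dependent summands.

Without symmetry, the classical results concern scalar gamma variables and half-lines; see Bock et al.~\cite{bock}, Diaconis and Perlman~\cite{dp} and Bakirov~\cite{bakirov}. For i.i.d.\ gamma variables with shape $\alpha$ and mean one, and non-negative weights with sum one, Roosta-Khorasani and Sz\'ekely~\cite[Theorem 1]{rs} give~\eqref{goal} for
\[
K=(-\infty,x),\quad x>1+\frac1{2\alpha},\qquad\text{and}\qquad K=[x,\infty),\quad x<1-\frac1\alpha .
\]
These thresholds do not depend on the number of summands. The same authors draw attention to the lack of a general counterpart of Proschan's theorem for non-symmetric distributions. The later results of Yu~\cite{yu17} on crossings and of Hallman~\cite{hallman} on indefinite weights are again specific to the gamma family. The comparisons in~\cite{yu11} cover more distributions, but they order the logarithms or powers of the weights.

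We give such a counterpart for all log-concave laws in all dimensions. A random vector is called \emph{log-concave} if it has a log-concave density on some affine subspace. Our main result follows; all proofs are in the Appendix.

\begin{theorem}\label{main}
There is a universal constant $C$ with the following property. Let $X_1,\ldots,X_n$ be exchangeable random vectors in $\R^d$ whose joint law is log-concave, and let $\bmu\prec\bl$. Suppose that, for some seminorm $\|\cdot\|$ and some $m\in\R^d$, the convex Borel set $K$ satisfies
\begin{equation}\label{room}
K\supset\big\{z:\ \|z-m\|\le C\,\E\|S_\bl-m\|\big\}.
\end{equation}
Then $\Pr(S_\bmu\in K)\ge\Pr(S_\bl\in K)$. In particular,
\[
\Pr\big(\|S_\bmu-m\|>t\big)\le\Pr\big(\|S_\bl-m\|>t\big),\qquad \forall\,t\ge C\,\E\|S_\bl-m\| .
\]
\end{theorem}

The constant does not depend on $n$, $d$, the law or the seminorm. It enters only the threshold: the probabilities are compared with no loss. Theorem~\ref{main} is a consequence of the next statement, which says that symmetric noise makes it less likely to stay in a large convex set, even when the noise depends on a non-symmetric signal.

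\begin{theorem}\label{noise}
Let $(V,U)$ be a log-concave random vector in $\R^d\times\R^d$ with the same law as $(V,-U)$. Suppose that, for some seminorm and some $m$, the convex Borel set $K$ contains $\{z:\|z-m\|\le C\,\E\|V+U-m\|\}$, where $C$ is the same universal constant. Then $\delta\mapsto\Pr(V+\delta U\in K)$ is non-increasing on $[0,1]$.
\end{theorem}

Section~\ref{examples} contains two applications. In Section~\ref{discuss} we compare these theorems with earlier work, show why a hypothesis like~\eqref{room} is needed, and pass to Banach spaces and infinitely many summands.

\section{Examples}\label{examples}

\subsection{Sample Size in Multichannel Detection}

A detector monitors $d$ channels and records a vector $X_i\in\R^d$ at time $i$. In the absence of a signal, suppose that the $X_i$ are i.i.d.\ and log-concave with mean $m$. The channels may be skewed and dependent. An alarm is raised when the average $\bar X_N$ of $N$ readings leaves
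\[
K=\{z:\ z_k-m_k\le t\sigma_k,\ k=1,\ldots,d\},
\]
where $t>0$ and $\sigma_k>0$ is the standard deviation of channel $k$. The case of one exponentially distributed channel is the design problem of~\cite[Section 2.1]{rs}.

Take $\|z\|=\max_k|z_k|/\sigma_k$. Equal weights on $N$ readings majorize equal weights on $N+1$ readings, so $\E\|\bar X_N-m\|$ is non-increasing. If $C\,\E\|\bar X_{N_0}-m\|\le t$, then Theorem~\ref{main} gives
\[
\Pr(\bar X_{N_0}\notin K)\ \ge\ \Pr(\bar X_{N_0+1}\notin K)\ \ge\ \Pr(\bar X_{N_0+2}\notin K)\ \ge\ \cdots .
\]
Log-concave variables have exponential tails~\cite{borell}, so an $N_0$ of order $1+t^{-2}\log^2(2d)$ is enough. From there on, a sample size that meets a prescribed false alarm rate can be increased at will, and the smallest such size can be found by bisection.

\subsection{Trace and Covariance Estimation}

Let $Y_k=\Sigma^{1/2}G_kA^{1/2}$, $k=1,\ldots,N$, where the $G_k$ are independent $d\times n$ standard Gaussian matrices. Here $\Sigma$ is a spatial covariance matrix and $A$ is a temporal covariance matrix with trace one. The usual estimator of $\Sigma$ is
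\[
\widehat\Sigma_A=\frac1N\sum_{k=1}^NY_kY_k^{T}.
\]
For $d=1$ and $\Sigma=1$, this is the Gaussian estimator of the trace of $A$ studied in~\cite{rs,hallman}. In general $\widehat\Sigma_A$ has the law of $\sum\lambda_iX_i$, where the $\lambda_i$ are the eigenvalues of $A$ and the $NX_i$ are i.i.d.\ Wishart matrices with $N$ degrees of freedom. These are log-concave when $N\ge d+1$. For such $N$, if the spectrum of $A_1$ majorizes that of $A_2$, then in every matrix norm
\[
\Pr\big(\|\widehat\Sigma_{A_2}-\Sigma\|>t\big)\le\Pr\big(\|\widehat\Sigma_{A_1}-\Sigma\|>t\big),
\qquad \forall\,t\ge C\,\E\|\widehat\Sigma_{A_1}-\Sigma\| .
\]
Thus the principle of~\cite{rs}, that a more skewed spectrum makes large errors more likely, holds for the whole matrix.

\section{Discussions and Further Extensions}\label{discuss}

Our results relate to the earlier ones as follows.
\begin{itemize}
\item In the symmetric setting of~\cite{proschan,ot} no threshold is needed. Likewise, if $K$ is symmetric and $V$ is symmetric given $U$, then the conclusion of Theorem~\ref{noise} follows from Anderson's theorem~\cite{anderson} by conditioning on $U$. This route is closed in our setting, because the law of $V$ given $U$ may lie mostly outside $K$.

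\item For $d=1$, Theorem~\ref{main} orders the upper and the lower tails of $S_\bmu$ and $S_\bl$ outside a window of $C$ standard deviations of $S_\bl$ about the mean. So the two-threshold picture of~\cite{rs} holds for every log-concave law. We do not recover the explicit gamma thresholds, nor the shapes $\alpha<1$, which are not log-concave.

\item Condition~\eqref{room} cannot be replaced by $\Pr(S_\bl\in K)\ge p_0$ for any $p_0<1$. Let $X_1,X_2,X_3$ be i.i.d.\ with density $ce^{-x}$ on $[0,1]$, and take $\bl=(1,2\veps,0)$, $\bmu=(1,\veps,\veps)$ and $K=[2\veps,1]$. The last two summands contribute a variable $Y\in[0,2\veps]$, and
\[
\Pr(X_1+Y\in K)=c\,(e^{-2\veps}-e^{-1})\,\E e^{Y}.
\]
By strict convexity this is larger for $\bl$ than for $\bmu$, although both probabilities tend to one as $\veps\to0$.

\item We make no attempt to optimize $C$, and the value that the proof gives is large. It is proportional to the square root of the constant in the Kannan--Lov\'asz--Simonovits (KLS) inequality, which is used once, in Lemma~\ref{sections}. With Klartag's earlier logarithmic bound~\cite{klartag23} in its place, the same proof gives $C=O(\sqrt{\log(2d)})$.
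\end{itemize}

Since $C$ depends on neither $d$ nor $n$, both may be infinite. For non-increasing summable sequences, $\bmu\prec\bl$ means that the totals agree and the partial sums of $\bl$ dominate those of $\bmu$.

\begin{corollary}\label{infinite}
Let $X_1,X_2,\ldots$ be i.i.d.\ in a separable Banach space, with $\E\|X_1\|<\infty$. Assume that every finite-dimensional continuous linear image of $X_1$ is log-concave. Let $\bmu\prec\bl$ be non-negative, non-increasing and summable. Then, for every $m$,
\[
\Pr\big(\|S_\bmu-m\|>t\big)\le\Pr\big(\|S_\bl-m\|>t\big),\qquad \forall\,t\ge C\,\E\|S_\bl-m\| .
\]
\end{corollary}

Our method says nothing about what happens below the threshold. For gamma variables, Yu~\cite{yu17} showed that the unique crossing conjecture of~\cite{dp} holds exactly for $\alpha\ge1$, which is the log-concave range. We do not know whether the distribution functions of $S_\bmu$ and $S_\bl$ cross only once for every log-concave law on the line.

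\appendix
\section{Proofs}

We use freely the Pr\'ekopa--Leindler inequality and its consequence that linear images of log-concave vectors are log-concave~\cite{prekopa}. We also use Hensley's bound~\cite{hensley}: an even log-concave density $g$ on $\R$ has variance at most $1/(2g(0)^2)$. Two deeper results are needed. The first is Klartag's form of the localization lemma of~\cite{ls,kls}.

\begin{theorem}[{\cite[Theorem 1.2]{klartag17}}]\label{needles}
Let $\mathfrak m$ be a measure, not necessarily finite, with a smooth positive log-concave density on an open convex subset of $\R^k$, $k\ge2$. Suppose that $\int|g(z)|(1+|z|)\,d\mathfrak m<\infty$ and $\int g\,d\mathfrak m=0$. Then $\mathfrak m=\int\mathfrak m_I\,d\pi(I)$, where for $\pi$-almost every $I$ we have $\int g\,d\mathfrak m_I=0$, and $\mathfrak m_I$ is either a point mass or has a smooth positive log-concave density on an open interval of a line.
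\end{theorem}

We call the $\mathfrak m_I$ \emph{needles}. When $\mathfrak m$ is a probability measure, we normalize them to be probability measures. The second result is the KLS inequality, conjectured in~\cite{kls}. We state it in its affine-invariant form.

\begin{theorem}[{\cite[Theorem 1.1]{bkl}}; see also~\cite{milman}]\label{KLS}
There is a universal constant $C_0$ such that, for every log-concave vector $Z$ with a density and every Lipschitz function $\Phi$,
\[
\operatorname{Var}\Phi(Z)\le C_0\,\E\big\langle\operatorname{Cov}(Z)\nabla\Phi(Z),\nabla\Phi(Z)\big\rangle .
\]
\end{theorem}

If $\Phi$ is a seminorm, its gradients are linear functionals $\xi$ with $|\xi|\le\Phi$. Hence $\operatorname{Var}\Phi(Z)\le C_0\sup_{|\xi|\le\Phi}\operatorname{Var}\xi(Z)$.

\begin{lemma}\label{decay}
Let $q$ be a log-concave probability density on $\R$ that gives $[-r,r]$ mass at least $1/4$. Then $e^{\sigma/(24r)}q(\sigma)$ and $\sigma^2q(\sigma)$ are non-increasing for $\sigma\ge48r$.
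\end{lemma}

\begin{proof}
Choose $\sigma_1\in[-r,r]$ with $q(\sigma_1)\ge1/(8r)$. Then $q(\sigma_1+24r)<q(\sigma_1)/e$, since otherwise $q$ would have mass at least $3/e$. By concavity of $\log q$, the first function is non-increasing for $\sigma\ge25r$. The second is the first times $\sigma^2e^{-\sigma/(24r)}$, which decreases for $\sigma\ge48r$.
\end{proof}

The next two lemmas share the following setting. The random pair $(s,u)$ has a continuous positive log-concave density $p$ on $(-1,s_{\max})\times\R^d$, where $0<s_{\max}\le\infty$, and $p$ is even in $u$. The density $f$ of $s$ satisfies, for some $0<\ell\le1/4$,
\begin{equation}\label{ell}
f\text{ is non-increasing on }[-\ell,0],\qquad f(-\ell)=e^3f(0).
\end{equation}
We write $\nu$ for the measure $p(0,u)\,du$, whose mass is $f(0)$.

Lemma~\ref{sections} limits how fast the sections of $p$ can shrink, in any seminorm. The idea of comparing sections through concentration in the slab between them is related to the work of Eldan and Klartag~\cite{ek}.

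\begin{lemma}\label{sections}
There is a universal constant $C_1\ge1$ with the following property. If $\Phi$ is a seminorm with $\Pr(\Phi(u)\le1\mid s=0)\ge1/2$, then
\[
\Pr\big(\Phi(u)\le C_1/\ell\mid s\big)\ge1/2\qquad\text{for all }s\in(-1,-1/2]\text{ with }f(s)\ge f(0).
\]
\end{lemma}

\begin{proof}
Let $Z$ have the law of $u$ given $-\ell\le s\le0$. It is symmetric and log-concave, and the conditioning event has probability at most $e^3\ell f(0)$.

We first bound the variance of $\Phi(Z)$. Let $\xi\ne0$ be linear with $|\xi|\le\Phi$, and let $g(s,z)$ be the density of $(s,\xi(u))$. For each $s$ it is largest at $z=0$, so the hypothesis gives $g(0,0)\ge f(0)/4$. For $s\in[-\ell,0]$,
\[
g(s/2,z/2)\ge\sqrt{g(0,0)\,g(s,z)}\ge g(s,z)\sqrt{g(0,0)/g(s,0)} .
\]
Integrating over $z$ and using $f(s/2)\le f(s)$, we get $g(s,0)\ge g(0,0)/4\ge f(s)/(16e^3)$. So the density of $\xi(Z)$ at zero is at least $1/(16e^3)$. Hensley's bound and Theorem~\ref{KLS} give
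\begin{equation}\label{var}
\operatorname{Var}\Phi(Z)\le128e^6C_0 .
\end{equation}

Next we bound $M=\E\Phi(Z)$. The left half of the slab carries at least half of its mass. Hence some $s_1\in[-\ell,-\ell/2]$ has $\E(\Phi(u)\mid s_1)\le2M$. The function
\[
(s,r)\mapsto\int_{\{\Phi\le r\}}p(s,u)\,du
\]
is log-concave. It is at least $f(0)/2$ at $(0,1)$ and at $(s_1,4M)$, and therefore on the segment between them. The first eighth of this segment covers all $s\in[-\ell/16,0]$ and has $r\le1+M/2$. Thus
\[
\Pr\big(\Phi(Z)\le1+M/2\big)\ge1/(32e^3).
\]
By~\eqref{var} and Chebyshev's inequality, $M\le2+128e^{9/2}\sqrt{C_0}$.

Finally, let $s$ be as in the statement and suppose that $\Pr(\Phi(u)>r\mid s)>1/2$ for some $r>0$. Every $s'\in[-\ell,-\ell/2]$ equals $\kappa s$ with $\ell/2\le\kappa\le1/2$, and
\[
(1-\kappa)\{\Phi\le1\}+\kappa\{\Phi>r\}\subset\{\Phi>\ell r/2-1\}.
\]
By the Pr\'ekopa--Leindler inequality, the integral of $p(s',\cdot)$ over the last set is at least $f(0)/2$. So $\Pr(\Phi(Z)>\ell r/2-1)\ge1/(4e^3)$, and Markov's inequality gives $\ell r\le2+8e^3M$. Any universal $C_1$ exceeding this bound will do.
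\end{proof}

\begin{lemma}\label{wedge}
For every linear functional $\xi\neq0$ on $\R^d$,
\[
\int\xi_+\,d\nu-\Pr\big(0<s\le\xi(u)\big)\ \ge\ \frac16\int|\xi|\min\big(1,|\xi|/\ell\big)\,d\nu .
\]
\end{lemma}

\begin{proof}
The function $H(s,y)=\int_{\{\xi\ge y\}}p(s,u)\,du$ is log-concave, and the probability in the statement is $\int_0^\infty H(y,y)\,dy$. For $y>0$ put $t=y/\ell$ and $y'=y/(1+t)$. Then $(1+t)(0,y')=(y,y)+t(-\ell,0)$, so
\[
H(0,y')^{1+t}\ge H(y,y)\,H(-\ell,0)^t .
\]
Also $H(-\ell,0)=e^3f(0)/2\ge e^3H(0,y')$. Hence $H(y,y)\le e^{-3t}H(0,y')$. Since $dy=(1+t)^2dy'$ and $(1+t)^2e^{-3t}\le e^{-t}\le e^{-y'/\ell}$,
\[
\Pr\big(0<s\le\xi(u)\big)\le\int_0^\infty e^{-y'/\ell}H(0,y')\,dy'=\int\ell\,\big(1-e^{-\xi_+/\ell}\big)\,d\nu .
\]
Now use $t-1+e^{-t}\ge t\min(1,t)/3$ for $t\ge0$, and the symmetry of $\nu$.
\end{proof}

\subsection{Proof of Theorem~\ref{noise}}

A first needle decomposition confines $V$ to a line and keeps the symmetry of $U$. A second one lets us compare the mass that leaves $K$, as $\delta$ grows, with the mass that enters it. On a single needle the balance may have the wrong sign by a small amount. We show that these errors are absorbed by two surpluses, one from the decay of the density (Lemma~\ref{wedge}) and one from the bending of the boundary of $K$.

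Fix the universal constants
\[
\tau=\frac1{256},\qquad\gamma=\frac{\tau}{144\,C_1},\qquad\rho=\frac\gamma{18},\qquad C=\frac{48}{\rho}.
\]
In particular $\rho\le1/4$ and $C\ge10^4$.

\paragraph{Step 1: Regularization.}
We may assume that $m=0$ and, by adding a zero coordinate, that $d\ge2$. By symmetry and convexity, $\E\|U\|$ and $\E\|V+\delta U\|$, $\delta\in[0,1]$, are at most $\E\|V+U\|$. If this number is zero, all the probabilities equal one. So we scale the seminorm to make it one, and then $K\supset\{\|z\|\le C\}$.

The vector $V+\delta U$ has a density on an affine subspace that meets the interior of $K$. Hence it gives no mass to $\partial K$. It follows that $\Pr(V+\delta U\in K)$ is continuous in $\delta$ and is unchanged when $K$ is replaced by its closure. A closed convex set is a decreasing limit of polyhedra, so we may assume that $K$ is a closed polyhedron. We may then add small independent Gaussian vectors to $V$ and $U$ and pass to the limit. Thus we assume that $(V,U)$ has a smooth positive log-concave density $P(v,u)$, even in $u$, and that
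\begin{equation}\label{three}
\E\big(\|V\|+\|U\|\big)\le3 .
\end{equation}
These assumptions survive the replacement of $U$ by $\delta_0U$ with $0<\delta_0\le1$. It is therefore enough to prove monotonicity on $[1/2,1]$.

We shall use repeatedly that, by convexity,
\begin{equation}\label{star}
\text{if }v\in K,\text{ then }\delta\mapsto\mathbf 1_K(v+\delta u)\text{ is non-increasing on }[0,\infty).
\end{equation}

\paragraph{Step 2: Confining $V$ to a line.}
Apply Theorem~\ref{needles} to Lebesgue measure on $\R^d$ and
\[
g(v)=\int\big(\|v\|+\|u\|-\E\|V\|-\E\|U\|\big)P(v,u)\,du .
\]
This writes the law of $(V,U)$ as a mixture of laws proportional to $P(v,u)\,\mathfrak m_I(dv)\,du$. Each is log-concave, is even in $u$ and satisfies~\eqref{three}, and it suffices to treat each of them. If $\mathfrak m_I$ is a point mass, then~\eqref{star} applies. Otherwise $(V,U)=(v(s),u)$, where $v(\cdot)$ is affine and $s$ is real.

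The interval $\{s:\|v(s)\|\le6\}$ has probability at least $1/2$, so it contains the median of $s$. Condition on each side of the median in turn, and orient $s$ away from the median. If $v(s)\in K$ almost surely, then~\eqref{star} applies again. If not, choose the affine parameter so that the median is at $s=-1$ and the ray $v(s)$ leaves $K$ at $s=0$. Now $(s,u)$ has a smooth positive log-concave density $p$ on $(-1,s_{\max})\times\R^d$, even in $u$, with $s_{\max}>0$, and
\[
\E\big(\|v(s)\|+\|u\|\big)\le6,\qquad\|v(-1)\|\le6,\qquad\|v(0)\|\ge C .
\]
It remains to show that $\varphi(\delta)=\Pr(v(s)+\delta u\in K)$ is non-increasing on $[1/2,1]$.

From $\|v(s)-v(-1)\|\ge(s+1)(C-6)$ we get $\E(s+1)\le12/(C-6)\le1/800$. Apply Lemma~\ref{decay} to $s+1$ with $r=1/400$. It shows that $e^{12s}f(s)$ is non-increasing for $s\ge-1/2$. So~\eqref{ell} holds for some $\ell\in(0,1/4]$. Moreover
\begin{equation}\label{small}
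\Pr(s>-1/2)\le1/400,\qquad f(0)\le1/200 .
\end{equation}

\paragraph{Step 3: The second decomposition.}
The condition $v(s)+\delta u\in K$ is a finite system
\[
c_js+\delta\,\xi_j(u)\le a_j,\qquad j=0,1,\ldots,
\]
where the $\xi_j$ are the non-zero linear functionals defining $K$. Every $a_j\ge0$, since $v(0)\in K$. Call $j$ \emph{upper} if $c_j>0$, and scale the upper inequalities so that $c_j=1$. As the ray leaves $K$ at $s=0$, we may assume that $j=0$ is upper and $a_0=0$. Define
\[
\psi(u)=\max_{j\text{ upper}}\big(\xi_j(u)-\xi_0(u)-a_j\big).
\]
This function is convex and non-negative, and $\psi(0)=0$. It measures how far the boundary of $K$ bends away from its supporting hyperplane at $v(0)$.

Let $\eta\ge0$ be a median of $\max\{\psi(u/6),\psi(-u/6)\}$ given $s=0$. Put
\[
\bar\eta=\min(\eta,1),\qquad\veps=\frac{\ell}{6C_1},\qquad G=\{u:\psi(u/6)\ge\eta\}.
\]
By symmetry, $\nu(G)\ge f(0)/4$. The set $\{u:\psi(\pm u/6)\le\eta\}$ is closed, convex and symmetric, and has $\nu$-measure at least $f(0)/2$. So it is the unit ball of a seminorm to which Lemma~\ref{sections} applies. Consider the convex set
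\[
B=\big\{(s,u):\ -1<s\le-1/2,\quad\|v(s)\|+\|u\|\le48,\quad\psi(\pm\veps u)\le\eta\big\}.
\]
The values $s\in(-1,0)$ with $f(s)<f(0)$ have total probability at most $f(0)$. Hence Lemma~\ref{sections}, \eqref{small} and Markov's inequality give
\[
\Pr(B)\ge\tfrac12\big(1-\tfrac1{400}-\tfrac1{200}\big)-\tfrac18\ge\tfrac14 .
\]

By symmetry, $B$ has this same conditional probability on $\{\xi_0(u)>0\}$ and on $\{\xi_0(u)<0\}$. Apply Theorem~\ref{needles} on each of these two halves with $g=\mathbf 1_B-\Pr(B)$. The law of $(s,u)$ becomes a mixture $\int\mathfrak m_I\,d\pi(I)$ of needles such that
\begin{equation}\label{good}
\mathfrak m_I(B)\ge1/4,\qquad\xi_0(u)\text{ has constant sign on each needle}.
\end{equation}
Write $\varphi=\int\varphi_I\,d\pi(I)$ accordingly. If a needle lies in $\{s\le0\}$, then $\varphi_I$ is non-increasing by~\eqref{star}.

Call the other needles \emph{long}. A long needle meets both $B$ and $\{s>0\}$. It can therefore be parametrized as $(s,u_I(s))$, with a density $q_I(s)$ that is continuous at $s=0$.

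\paragraph{Step 4: One long needle.}
Fix a long needle and drop the index $I$ from $q_I$ and $u_I$. Put $u_0=u(0)$ and $\zeta=\xi_0(u_0)$. Choose a point $(-h,u_*)$ of the needle that lies in $B$, so that $1/2\le h<1$. For $\delta\in[1/2,1]$ let
\[
\omega_j=\frac{a_j}{a_j+c_jh},\qquad y_j=\frac{\delta\,\xi_j(u_0)}{a_j+c_jh},\qquad b_j=\frac{\delta\,\xi_j(u_*)}{a_j+c_jh}.
\]
The denominators are positive because $v(-h)$ is interior to $K$. Since $\|v(-h)\pm u_*/\rho\|\le C$, both of these points lie in $K$, and so $|b_j|\le\rho$. Also $0\le\omega_j<1$ if $j$ is upper, and $\omega_j\ge1$ otherwise.

The points of the line with $s>-h$ are
\[
\frac{(0,u_0)+t\,(-h,u_*)}{1+t},\qquad t>-1 .
\]
At such a point the $j$th inequality reads $\omega_j-y_j+t(1-b_j)\ge0$. Hence $v(s)+\delta u(s)\in K$ exactly when
\begin{equation}\label{x}
t\ge x,\qquad\text{where}\quad x=x(\delta)=\max_j\frac{y_j-\omega_j}{1-b_j}.
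\end{equation}
In the coordinate $t$, this part of the needle has density $w(t)=q(s)(s+h)^2/h$. In particular $w(0)=hq(0)$. Set $w=0$ on $(-\infty,-1]$.

We claim that
\begin{equation}\label{w}
w\text{ is non-decreasing on }(-\infty,\max(0,x)].
\end{equation}
Let $r$ be the length of the $s$-interval on which the needle lies in $B$. On that interval $\|v(s)\|+\|u(s)\|\le48$. By the triangle inequality, at $\bar s=-h+48r$ the same sum is at most $48+48\cdot96<C$. So both $v(\bar s)$ and $v(\bar s)+\delta u(\bar s)$ lie in $K$, which means that the $t$-coordinate of $\bar s$ is at least $\max(0,x)$. By~\eqref{good} and Lemma~\ref{decay}, $(s+h)^2q(s)$ is non-increasing for $s\ge\bar s$. This proves~\eqref{w}.

The function $x(\delta)$ is continuous and piecewise rational. Except at finitely many $\delta$,
\begin{equation}\label{Q}
Q:=\delta\,x'(\delta)=\frac{x+\omega_i}{1-b_i}=x+\frac{\omega_i+b_ix}{1-b_i},
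\end{equation}
where $i$ attains the maximum in~\eqref{x}. The part of the needle with $s\le-h$ is covered by~\eqref{star}. Thus, for $1/2\le\delta_1<\delta_2\le1$,
\begin{equation}\label{flux}
\varphi_I(\delta_1)-\varphi_I(\delta_2)\ge\int_{\delta_1}^{\delta_2}w(x)\,Q\,\frac{d\delta}{\delta}.
\end{equation}

To bound the integrand, let $x_0=y_0/(1-b_0)$ be the term $j=0$ in~\eqref{x}, and let $\Delta=x-x_0\ge0$. Here $y_0=\delta\zeta/h$. By~\eqref{good}, $b_0$ and $y_0$ have the same sign, so
\begin{equation}\label{sign}
x_0-y_0=b_0x_0\ge0,\qquad|x_0|\le4|\zeta| .
\end{equation}
Define
\[
L=\{u:|\xi_0(u)|>\tau\veps\},\qquad
\theta(u)=\begin{cases}\rho,&u\in L,\\ \min(\rho,2\eta/\veps),&u\notin L,\end{cases}
\]
and write $\theta=\theta(u_0)$. We need the following two estimates:
\begin{align}
&\omega_j+b_jx_0\ge-\theta|x_0|\quad\text{for all }j,\label{key1}\\
&h\Delta\ge\bar\eta/2\quad\text{if }u_0\in G\setminus L.\label{key2}
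\end{align}

With $\rho$ in place of $\theta$, \eqref{key1} is clear. So for both estimates we may assume that $u_0\notin L$, which gives $|x_0|\le\veps/8\le1/8$. If $j$ is not upper, then~\eqref{key1} follows from $\omega_j\ge1$. If $j$ is upper, then $\psi(\pm\veps u_*)\le\eta$ gives
\[
b_j=(1-\omega_j)b_0+r_j,\qquad
|r_j|=\frac{\delta\,|(\xi_j-\xi_0)(u_*)|}{a_j+h}\le\frac{a_j+\eta}{\veps(a_j+h)}\le\frac{\omega_j+2\eta}{\veps}.
\]
Together with~\eqref{sign}, this yields $\omega_j+b_jx_0\ge\omega_j-|r_jx_0|\ge-2\eta|x_0|/\veps$, and~\eqref{key1} is proved.

If moreover $u_0\in G$, then some upper $j$ has $\delta(\xi_j-\xi_0)(u_0)\ge3(a_j+\eta)$. With $\kappa=(a_j+\eta)/(a_j+h)$, this says that $y_j\ge(1-\omega_j)y_0+3\kappa$. Note that $\omega_j\le\kappa$ and $|r_jx_0|\le\kappa/8$. Using~\eqref{x} and $y_0+b_0x_0=x_0$, we get
\[
(1-b_j)\Delta\ge y_j-\omega_j-(1-b_j)x_0\ge3\kappa-\omega_j(1+x_0)+r_jx_0\ge\tfrac74\kappa .
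\]
Hence $\Delta\ge\kappa\ge\min(1,\eta/h)$, which implies~\eqref{key2}.

We can now derive two lower bounds for $w(x)Q$. By~\eqref{key1}, $\omega_i+b_ix\ge-\theta|x_0|-\rho\Delta$. So~\eqref{Q} and~\eqref{sign} give
\[
\min(Q,x)\ge x_0-2\theta|x_0|+\Delta/2\ge y_0-2\theta|y_0|+\Delta/2 .
\]
Furthermore $w(x)Q\ge w(0)\min(Q,x)$. Indeed, by~\eqref{w}, if $x\ge0$ then $Q\ge0$ and $w(x)\ge w(0)$, while if $x<0$ then $\min(Q,x)<0$ and $w(x)\le w(0)$. With~\eqref{key2} we obtain
\begin{equation}\label{first}
w(x)Q\ \ge\ q(0)\Big(\delta\zeta-2\theta|\zeta|+\frac{\bar\eta}4\,\mathbf 1_{G\setminus L}(u_0)\Big).
\end{equation}
The second bound is
\begin{equation}\label{second}
w(x)Q\ \ge\ q(0)\big(\delta\zeta_+-2\theta|\zeta|\big)-\mathfrak m_I\big(0<s\le-\delta\xi_0(u)\big).
\end{equation}
For $\zeta>0$ it follows from~\eqref{first}. For $\zeta<0$ and $x\ge0$ it holds because $Q\ge0$. In the remaining case $y_0\le x_0\le x<0$. The inequality $\omega_i+b_it\ge-\theta|t|$ holds at $t=x_0$ and at $t=0$, hence at $t=x$. Thus $Q\ge-(1+2\theta)|x|$. By~\eqref{w},
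\[
w(x)|x|\le\int_{x_0}^0w(t)\,dt=\mathfrak m_I\big(0<s\le-\delta\xi_0(u)\big),
\qquad w(x)|x|\le w(0)|y_0|\le q(0)|\zeta| .
\]
This proves~\eqref{second}. The right sides of~\eqref{first} and~\eqref{second} do not involve the chosen point $(-h,u_*)$.

\paragraph{Step 5: Summing over the needles.}
For bounded continuous $\chi$ and almost every $s>0$,
\[
\int_{\text{long}}q_I(s)\,\chi(u_I(s))\,d\pi(I)=\int\chi(u)\,p(s,u)\,du .
\]
By~\eqref{w}, $q_I(s)$ increases to $q_I(0)$ as $s\downarrow0$. The right side is continuous at $s=0$, since log-concave densities decay exponentially. So the identity holds at $s=0$, by monotone convergence for $\chi=1$ and then by dominated convergence in general. In other words, the map $I\mapsto u_I(0)$ carries the measure $q_I(0)\,d\pi(I)$ on the long needles to $\nu$.

Put
\[
D=\frac{\varphi(\delta_1)-\varphi(\delta_2)}{\log(\delta_2/\delta_1)},\qquad
R=2\int\theta\,|\xi_0|\,d\nu,\qquad\Lambda=\int_L|\xi_0|\,d\nu .
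\]
Insert~\eqref{first} in~\eqref{flux} and integrate over the long needles. Since $\int\xi_0\,d\nu=0$,
\begin{equation}\label{A}
D\ge\frac{\bar\eta}4\,\nu(G\setminus L)-R .
\end{equation}
Do the same with~\eqref{second}, and apply Lemma~\ref{wedge} to $\xi=-\delta\xi_0$. Since $\nu$ is symmetric and $\delta\ge1/2$,
\begin{equation}\label{Bb}
D\ge\frac1{24}\int|\xi_0|\min\big(1,|\xi_0|/\ell\big)\,d\nu-R\ \ge\ \gamma\Lambda-R .
\end{equation}
By the definition of $\theta$, and since $\veps\le1$,
\[
R\le2\rho\Lambda+\min\big(2\rho\tau\veps,\ 4\tau\bar\eta\big)f(0).
\]
If $\nu(L)\ge f(0)/8$, then $\tau\veps f(0)\le8\Lambda$. So $R\le18\rho\Lambda=\gamma\Lambda$, and~\eqref{Bb} gives $D\ge0$. Otherwise $\nu(G\setminus L)\ge f(0)/8$, and adding~\eqref{A} and~\eqref{Bb} gives
\[
2D\ge\Big(\frac1{32}-8\tau\Big)\bar\eta f(0)+(\gamma-4\rho)\Lambda\ge0 .
\]
In both cases $\varphi(\delta_1)\ge\varphi(\delta_2)$, as required. \qed

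\subsection{Proof of Theorem~\ref{main}}

One can pass from $\bl$ to a permutation of $\bmu$ by finitely many transfers, each of which keeps the sum of two coordinates and multiplies their difference by some $\delta\in[0,1]$; see~\cite[Lemma 2.B.1]{moa}. Consider such a transfer from $\bl$ to $\bl'$ in coordinates $i$ and $j$, and put
\[
U=\tfrac12(\lambda_i-\lambda_j)(X_i-X_j),\qquad V=S_\bl-U .
\]
The pair $(V,U)$ is log-concave, and exchanging $X_i$ with $X_j$ turns it into $(V,-U)$. Since $S_{\bl'}=V+\delta U$, Theorem~\ref{noise} gives $\Pr(S_{\bl'}\in K)\ge\Pr(S_\bl\in K)$. The function $\delta\mapsto\E\|V+\delta U-m\|$ is even and convex, so $\E\|S_{\bl'}-m\|\le\E\|S_\bl-m\|$. Hence~\eqref{room} holds for $\bl'$, and the argument can be repeated. \qed

\subsection{Proof of Corollary~\ref{infinite}}

Write $\|z\|=\sup_k|\xi_k(z)|$ for a sequence of continuous linear functionals. For finitely supported weights, apply Theorem~\ref{main} to the vectors $(\xi_k(X_i))_{k\le d}$ with the maximum norm, and let $d\to\infty$.

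In general, let $\bmu^{(n)}=(\mu_1,\ldots,\mu_n)$, and let $\bl^{(n)}\in\R^n$ have partial sums $\min(\sum_{i\le k}\lambda_i,\sum_{i\le n}\mu_i)$, $k=1,\ldots,n$. Then $\bmu^{(n)}\prec\bl^{(n)}$, and these vectors tend to $\bmu$ and $\bl$ in $\ell_1$. The corresponding sums therefore converge in $L^1$. This gives the inequality at every $t>C\,\E\|S_\bl-m\|$ at which both tail functions are continuous. Right continuity extends it to the whole range. \qed

\end{document}
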